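# A Correction and a Short Proof of the Kernel Decoupled Uniformity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Decoupled Uniformity is a contrastive loss that uses prior information through a kernel. The main theorem of Dufumier et al. (2023) states that it bounds a downstream supervised loss from both sides. We show that, as printed, both inequalities are false. We then give a short, elementary proof of a corrected theorem, with the same connectivity, expressivity and alignment hypotheses, the same estimator and the same rate $n^{-1/4}$. The gap between the two losses is quadratic in the diameter of the classes in representation space, and this order is optimal on both sides. We also recover the printed upper bound, constants included, under a condition on the regularization that is optimal up to a constant factor.

## 1. Introduction

Contrastive learning (CL) trains an encoder $f$ without labels, and a central task of its theory is to relate the training loss to a supervised one. A common hypothesis is that any two images of a class are joined by a chain of overlapping augmentations. Dufumier et al. (2023) weaken it by also allowing steps between images that are $\epsilon$-close for a kernel $K$.

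Their Theorem 3 concerns an $\epsilon'$-weak aligned encoder, chains of length at most $D$, a batch of size $n$ with kernel matrix $K_n$, and a regularization $\lambda=O(n^{-1/2})$. With the definitions recalled in Section 3, it asserts that

$$\mathcal L_{sup}\ge\hat{\mathcal L}_{unif}-O(n^{-1/4}),\tag{L}$$

$$\mathcal L_{sup}\le\hat{\mathcal L}_{unif}+4D(2\epsilon'+\beta_n\epsilon)+O(n^{-1/4}),\tag{U}$$

where $\beta_n=(\lambda_{min}(K_n)/\sqrt n+\sqrt n\lambda)^{-1}$.

**This statement cannot be proved as printed, because (L) and (U) both have counterexamples.** We therefore prove a corrected statement.

The simplification comes from treating the geometry of the classes separately from the estimation of centroids. The earlier argument estimates a centroid at each kernel step of a chain, so it needs a convergence theorem for conditional mean embeddings outside the batch. However, the hypotheses already make the true centroids Lipschitz for the kernel distance, and chains require no estimation. The estimator is then needed only on the batch, where it is a multiplication by one symmetric matrix.

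Our contributions are the following:

1. We prove a two-sided bound with explicit constants (Theorem 4). Besides linear algebra and variance computations, the proof uses only Jensen's inequality and Hoeffding's lemma.
2. We deduce (U) as printed when $\beta_n\ge DM^2/2$, where $M$ is the RKHS norm of the centroid map (Corollary 5).
3. We refute (L) and (U) with two examples on the circle, which also show that our corrections have the right order (Propositions 6 and 7).

## 2. Related Works

The closest work is Dufumier et al. (2023), to whom the losses, the estimator and the hypotheses below are due. Their loss adapts the uniformity loss of Wang and Isola (2020) to centroids. From their proof we keep the treatment of augmentation edges and the use of Jensen's inequality for the upper bound on $\mathcal L_{sup}$. Chen et al. (2024, Appendix C.2.2) draw on their analysis. We know of no earlier correction of their theorem.

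For other losses, HaoChen et al. (2021) and Wang et al. (2022) derive guarantees from the augmentation graph. Propagating alignment along paths is an idea of Wang et al. (2022), developed further by Zhang et al. (2025). Their lower bounds for InfoNCE contain an intra-class variance term coming from a reverse Jensen inequality. Hoeffding's lemma plays the analogous role here. Wang et al. (2026) obtain upper bounds for convex Lipschitz losses from the distance between centroids and class means.

Our estimation step is the standard bias–variance computation for kernel ridge regression with fixed design, as in Shah and Peters (2020, Lemma 30 of the arXiv version), together with the usual variance bound for a U-statistic. Both are proved in full below.

## 3. Downstream Guarantees for Decoupled Uniformity

**Problem setup.** A labeled image $(\bar x,y)$ is drawn from $p$, and a view $x$ is drawn from $\mathcal A(\cdot|\bar x)$. We fix an encoder $f$ with values in $\mathbb S^{d-1}$ and write

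$$\mu_{\bar x}=\mathbb E[f(x)\mid\bar x],\qquad \mu_y=\mathbb E[\mu_{\bar x}\mid y].$$

With primes denoting independent copies, the population losses are

$$\mathcal L_{unif}=\log\mathbb E\,e^{-\|\mu_{\bar x}-\mu_{\bar x'}\|^2},\qquad \mathcal L_{sup}=\log\mathbb E\,e^{-\|\mu_y-\mu_{y'}\|^2}.$$

Let $K$ be a kernel on the set of images, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Dufumier et al. take this set to be finite. We only need $\kappa=\mathbb E\,K(\bar x,\bar x)<\infty$.

**Empirical loss.** For $W\in\mathbb R^{n\times d}$ with rows $W_i$, put

$$\|W\|_n^2=\frac1n\sum_i\|W_i\|^2,\qquad \Phi(W)=\log\frac1{n(n-1)}\sum_{i\ne j}e^{-\|W_i-W_j\|^2}.$$

Given i.i.d. pairs $(\bar x_i,x_i)_{i\le n}$ and $\lambda>0$, let $F$ have rows $f(x_i)$, and set

$$K_n=[K(\bar x_i,\bar x_j)]_{i,j},\qquad S=(K_n+n\lambda I)^{-1}K_n,\qquad \hat{\mathcal L}_{unif}=\Phi(SF).$$

This loss is random, so the remainders in (L) and (U) are understood in probability. We bound ours in expectation, which is stronger.

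### 3.1. Connected classes have small diameter

**Definition 3.1** (Weak alignment). The encoder is $\epsilon'$-weak aligned if $\|f(x)-f(x')\|\le\epsilon'$ whenever $x,x'\in\operatorname{supp}\mathcal A(\cdot|\bar x)$ for some $\bar x$.

**Definition 3.2** (Extended graph). Two images are adjacent if their augmentation supports meet, or if

$$\max(K(\bar x,\bar x),K(\bar x',\bar x'))-K(\bar x,\bar x')\le\epsilon.$$

**Assumption 1** (Connectivity). Each class induces a connected subgraph of the extended graph, of diameter at most $D$.

**Assumption 2** (Expressivity). For every $v\in\mathbb R^d$, the function $h_v:\bar x\mapsto\langle v,\mu_{\bar x}\rangle$ belongs to $\mathcal H$.

This is exactly Assumption 2 of Dufumier et al., since the RKHS of the kernel $\langle f(\cdot),f(\cdot)\rangle$ consists of the functions $\langle v,f(\cdot)\rangle$. The map $v\mapsto h_v$ is linear on a finite-dimensional space, so its norm is finite without any further hypothesis. We set

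$$M=\max_{\|v\|=1}\|h_v\|_{\mathcal H},\qquad \Delta=D\max\big(2\epsilon',M\sqrt{2\epsilon}\big).$$

Throughout Section 3, Assumptions 1 and 2 hold and $f$ is $\epsilon'$-weak aligned.

**Lemma 1** (Class diameter). If $\bar x$ and $\bar x'$ are in the same class, then $\|\mu_{\bar x}-\mu_{\bar x'}\|\le\Delta$. Proof in Appendix A.1.

### 3.2. The population losses differ at second order

**Lemma 2** (Comparison). Both population losses lie in $[-2,0]$, and

$$\mathcal L_{sup}-\Delta^2\le\mathcal L_{unif}\le(1-\Delta^2)\,\mathcal L_{sup}.$$

Proof in Appendix A.2.

### 3.3. Estimation on the batch

Let $U$ have rows $\mu_{\bar x_i}$, and let $N=F-U$ be the augmentation noise.

**Lemma 3** (Estimation). For $n\ge25$,

$$|\hat{\mathcal L}_{unif}-\mathcal L_{unif}|\le 5\underbrace{\|(I-S)U\|_n}_{\text{bias }b_n}+5\underbrace{\|SN\|_n}_{\text{noise }v_n}+\underbrace{|\Phi(U)-\mathcal L_{unif}|}_{\text{sampling error }s_n}.$$

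Moreover $v_n\le\epsilon'$, and

$$\mathbb E\,b_n\le\frac M2\sqrt{d\lambda},\qquad \mathbb E\,v_n\le\frac{\epsilon'}2\sqrt{\frac\kappa{n\lambda}},\qquad \mathbb E\,s_n\le\frac9{\sqrt n}.$$

Proof in Appendix A.3.

### 3.4. The corrected bound on the classification loss

**Theorem 4** (Two-sided guarantee). Let $n\ge25$, $\lambda>0$ and $\Delta^2=D^2\max(4\epsilon'^2,2M^2\epsilon)$. Then

$$\hat{\mathcal L}_{unif}-2\Delta^2-r_n\le\mathcal L_{sup}\le\hat{\mathcal L}_{unif}+\min(2,\Delta^2)+r_n,$$

where $r_n\ge0$ satisfies

$$\mathbb E\,r_n\le\frac52M\sqrt{d\lambda}+5\epsilon'\min\Big(1,\sqrt{\frac\kappa{4n\lambda}}\Big)+\frac9{\sqrt n}.$$

In particular, $\mathbb E\,r_n=O(n^{-1/4})$ for $\lambda=cn^{-1/2}$ with any fixed $c>0$. Proof in Appendix A.4.

**Corollary 5** (The printed upper bound). Let $D\ge1$. For every choice $0<\lambda=O(n^{-1/2})$,

$$\mathcal L_{sup}\le\hat{\mathcal L}_{unif}+4D\Big(2\epsilon'+\frac{DM^2}2\,\epsilon\Big)+O(n^{-1/4}).$$

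Hence (U) holds whenever $\epsilon=0$ or $\beta_n\ge DM^2/2$. The latter condition holds for all large $n$ if $DM^2\limsup\sqrt n\lambda<2$, and in particular if $\lambda=o(n^{-1/2})$. Proof in Appendix A.4.

**Interpretation.** The guarantee remains linear in $\epsilon$, has no class collision term, and does not involve the number of images. Its population term is now quadratic in $\epsilon'$, and $K_n$ may be singular. There are two corrections. The lower bound needs a term that does not vanish with $n$, and $\beta_n$ is replaced by $DM^2/2$. The next section shows that neither can be avoided.

## 4. Counterexamples

**Common construction.** An image is a triple $\bar x=(y,z,\omega)$. Here $y$ is the label, $z$ takes finitely many values in $\mathbb S^1$, and $\omega$ is an independent uniform tag in a set $\Omega$. There is no augmentation and $f(\bar x)=z$, so that $\mu_{\bar x}=z$ and $\epsilon'=0$. The kernel is

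$$K(\bar x,\bar x')=\langle z,z'\rangle+\frac\epsilon2\,\mathbf 1[\bar x=\bar x'].$$

Distinct images are adjacent exactly when $\|z-z'\|^2\le\epsilon$. For the feature map $\phi(\bar x)=(z,\sqrt{\epsilon/2}\,\delta_{\bar x})$ we have $h_v=\langle(v,0),\phi(\cdot)\rangle$, so Assumption 2 holds with $M\le1$. Lemma 3 then gives

$$\mathbb E\,|\hat{\mathcal L}_{unif}-\mathcal L_{unif}|\le\tfrac52\sqrt{2\lambda}+9/\sqrt n,\tag{1}$$

whatever $\Omega$ is.

The tag serves only to meet the side conditions of the printed theorem. We have $\lambda_{min}(K_n)\ge\epsilon/2$ whenever the batch has no repeated image. For $\Omega=[0,1]$ this holds almost surely. For finite $\Omega$, the image set is finite and this holds with probability at least $1-n^2/|\Omega|$. The conclusions below are uniform in $\Omega$.

**Proposition 6** (Failure of the lower bound). Let $0<s\le1$ and $\epsilon=4s^2$. Take ten equally likely classes. In nine of them $z=(1,0)$, and in the tenth $z=(\pm s,\sqrt{1-s^2})$ with a uniform sign. Then Assumption 1 holds with $D=1$, and

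$$\mathcal L_{unif}-\mathcal L_{sup}\ge\frac{s^2}{400}\ge\frac{\Delta^2}{3200}.$$

For every $0<\lambda=O(n^{-1/2})$, (L) fails with probability tending to one. Proof in Appendix A.5.

**Proposition 7** (Failure of the upper bound). Take two equally likely classes. In each, let $z$ be uniform on the same $2D$ equally spaced points of the circle, and let $\epsilon=4\sin^2(\pi/(2D))$. Then each class has graph diameter $D$, and

$$\mathcal L_{sup}-\mathcal L_{unif}>\frac23>\frac{D^2\epsilon}{15}\ge\frac{\Delta^2}{30}.$$

If $\lambda=cn^{-1/2}$ and $D\ge60/c$, then (U) fails with probability tending to one. Proof in Appendix A.5.

**Sharpness.** In Theorem 4, each of the two terms in $\Delta^2$ is thus attained up to an absolute constant. Taking $c=60/D$ in Proposition 7 makes (U) fail while $M\le1$ and $\beta_n\to D/60$. The threshold $DM^2/2$ of Corollary 5 is therefore also optimal up to a constant factor.

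**Where the earlier proof fails.** In Appendix E.5 of Dufumier et al., the lower bound uses $\mathbb E\,e^{-u}\le e^{-\mathbb Eu}$, which reverses Jensen's inequality. In their Appendix E.8, the triangle inequality is applied to a squared distance to obtain

$$|K(a,c)-K(b,c)|\le\max(K(a,a),K(b,b))-K(a,b).$$

For the linear kernel with $a=(1,0)$, $b=(\cos\theta,\sin\theta)$ and $c=(0,1)$, this reads $\sin\theta\le1-\cos\theta$, which is false for $0<\theta<\pi/2$.

## 5. Conclusion

The qualitative conclusion of Dufumier et al. stands: a kernel can supply the connections that augmentations miss, and the empirical loss then tracks the supervised loss. The printed inequalities must be amended. For $\lambda$ of order $n^{-1/2}$, the correct error on both sides is of order $D^2(\epsilon'^2+M^2\epsilon)$, plus $O(n^{-1/4})$. It follows from the reproducing property, one exponential moment bound and ridge regression on the batch.

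## References

- Chen, Z., Lin, C.-H., Liu, R., Xiao, J., and Dyer, E. L. Your contrastive learning problem is secretly a distribution alignment problem. *NeurIPS*, 2024. arXiv:2502.20141.
- Dufumier, B., Barbano, C. A., Louiset, R., Duchesnay, E., and Gori, P. Integrating prior knowledge in contrastive learning with kernel. *ICML*, PMLR 202:8851–8878, 2023. arXiv:2206.01646.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48(3), 2020. arXiv:1804.07203.
- Wang, J., Ma, Q., Zhou, X., Hu, G., Li, H., and Liu, X. Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.
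- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Wang, Y., Zhang, Q., Wang, Y., Yang, J., and Lin, Z. Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*, 2022. arXiv:2203.13457.
- Zhang, Q., Wang, Y., and Wang, Y. An augmentation overlap theory of contrastive learning. *Journal of Machine Learning Research*, 26, 2025. arXiv:2511.03114.

## A. Proofs

### A.1. Class diameter

*Proof of Lemma 1.* Averaging Definition 3.1 over $x'$ gives

$$\|f(x)-\mu_{\bar x}\|\le\epsilon'\quad\text{for all }x\in\operatorname{supp}\mathcal A(\cdot|\bar x).\tag{2}$$

So two images with a common view have centroids at distance at most $2\epsilon'$.

Along a kernel edge, $\|K(\bar x,\cdot)-K(\bar x',\cdot)\|_{\mathcal H}^2=K(\bar x,\bar x)+K(\bar x',\bar x')-2K(\bar x,\bar x')\le2\epsilon$. For every unit vector $v$, the reproducing property then gives

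$$\langle v,\mu_{\bar x}-\mu_{\bar x'}\rangle=\langle h_v,K(\bar x,\cdot)-K(\bar x',\cdot)\rangle_{\mathcal H}\le M\sqrt{2\epsilon}.$$

Each edge thus moves the centroid by at most $\max(2\epsilon',M\sqrt{2\epsilon})$. Summing over a path of at most $D$ edges proves the lemma. ∎

### A.2. Comparison of the population losses

We use Hoeffding's lemma (Hoeffding, 1963): if a centered real random variable $X$ takes values in an interval of length $\ell$, then $\mathbb E\,e^X\le e^{\ell^2/8}$.

*Proof of Lemma 2.* Two i.i.d. vectors of the unit ball have mean squared distance at most $2$. By Jensen's inequality, both losses lie in $[-2,0]$.

Condition on $y,y'$ and write $\mu_{\bar x}-\mu_{\bar x'}=a+\zeta-\zeta'$, where

$$a=\mu_y-\mu_{y'},\qquad\zeta=\mu_{\bar x}-\mu_y,\qquad\zeta'=\mu_{\bar x'}-\mu_{y'}.$$

The vectors $\zeta,\zeta'$ are independent and centered. By Lemma 1, each ranges in a set of diameter at most $\Delta$. We claim that

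$$e^{-\|a\|^2-\Delta^2}\le\mathbb E\big[e^{-\|a+\zeta-\zeta'\|^2}\mid y,y'\big]\le e^{-(1-\Delta^2)\|a\|^2}.\tag{3}$$

**Left inequality.** The variance of a vector is half its mean squared distance to an independent copy. So $\zeta$ and $\zeta'$ have variance at most $\Delta^2/2$, and $\|a+\zeta-\zeta'\|^2$ has mean at most $\|a\|^2+\Delta^2$. Apply Jensen's inequality.

**Right inequality.** We have $-\|a+\zeta-\zeta'\|^2\le-\|a\|^2-2\langle a,\zeta\rangle+2\langle a,\zeta'\rangle$. The last two terms are independent and centered, and each ranges in an interval of length $2\|a\|\Delta$. By Hoeffding's lemma, each contributes a factor at most $e^{\|a\|^2\Delta^2/2}$.

Now average (3) over $y,y'$ and take logarithms. The left side gives $\mathcal L_{sup}-\Delta^2\le\mathcal L_{unif}$. If $\Delta<1$, the right side and the concavity of $t\mapsto t^{1-\Delta^2}$ give $\mathcal L_{unif}\le(1-\Delta^2)\mathcal L_{sup}$. If $\Delta\ge1$, then $\mathcal L_{unif}\le0\le(1-\Delta^2)\mathcal L_{sup}$. ∎

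### A.3. Estimation on the batch

*Proof of Lemma 3.*

**Stability of $\Phi$.** Let $(i,j)$ be a uniform pair of distinct indices. For any $W\in\mathbb R^{n\times d}$ and $n\ge25$,

$$\mathbb E_{i,j}\|W_i-W_j\|^2=\frac{2n}{n-1}\Big(\|W\|_n^2-\Big\|\frac1n\sum_kW_k\Big\|^2\Big)\le\frac{25}{12}\|W\|_n^2.\tag{4}$$

Suppose that $\|V\|_n,\|W\|_n\le1$. By Jensen's inequality, $\Phi(V),\Phi(W)\ge-25/12$.

The number $e^{\Phi(W)/2}$ is the $L^2$ norm, over $(i,j)$, of $g(W_i-W_j)$, where $g(z)=e^{-\|z\|^2/2}$ is $e^{-1/2}$-Lipschitz. The triangle inequality in $L^2$ and (4), applied to $V-W$, give

$$|e^{\Phi(V)/2}-e^{\Phi(W)/2}|\le e^{-1/2}\sqrt{25/12}\,\|V-W\|_n.$$

The function $2\log$ is $2e^{25/24}$-Lipschitz on $[e^{-25/24},\infty)$. Since $e^{13/12}<3$, we obtain

$$|\Phi(V)-\Phi(W)|\le5\sqrt{e^{13/12}/3}\;\|V-W\|_n\le5\|V-W\|_n.\tag{5}$$

The matrix $S$ is symmetric with spectrum in $[0,1]$, so $\|SF\|_n\le\|F\|_n=1$. Also $\|U\|_n\le1$. Applying (5) to $SF$ and $U$, whose difference is $SN-(I-S)U$, proves the first inequality of the lemma.

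**Bias and noise.** Applying $4n\lambda t\le(t+n\lambda)^2$ to the eigenvalues $t$ of $K_n$ gives

$$(I-S)K_n(I-S)\preceq\frac{n\lambda}4I,\qquad S^2\preceq\frac{K_n}{4n\lambda}.\tag{6}$$

Let $T:\mathcal H\to\mathbb R^n$ be evaluation at $\bar x_1,\dots,\bar x_n$, so that $TT^*=K_n$. The first part of (6) says that $\|(I-S)T\|_{op}^2\le n\lambda/4$. The $k$-th column of $U$ is $Th_{e_k}$, with $\|h_{e_k}\|_{\mathcal H}\le M$. Hence $b_n^2\le d\lambda M^2/4$.

By (2), the rows of $N$ have norm at most $\epsilon'$, so $v_n\le\|N\|_n\le\epsilon'$. Given the images, these rows are independent and centered, so cross terms vanish in expectation. By the second part of (6),

$$\mathbb E\,v_n^2\le\frac{\epsilon'^2}n\,\mathbb E\operatorname{tr}S^2\le\frac{\epsilon'^2\,\mathbb E\operatorname{tr}K_n}{4n^2\lambda}=\frac{\epsilon'^2\kappa}{4n\lambda}.$$

**Sampling error.** The variable $e^{\Phi(U)}$ is an average of $n(n-1)$ terms in $[0,1]$, each with mean $e^{\mathcal L_{unif}}$. A term shares an index with $4n-6$ terms, itself included, and is independent of the others. Each covariance is at most $1/4$, so the average has variance at most $1/n$. Both $\Phi(U)$ and $\mathcal L_{unif}$ are at least $-25/12$. Therefore $\mathbb E\,s_n\le e^{25/12}/\sqrt n\le9/\sqrt n$. ∎

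### A.4. Bounds on the classification loss

*Proof of Theorem 4.* Lemma 2 gives $-2\Delta^2\le\mathcal L_{sup}-\mathcal L_{unif}\le\min(2,\Delta^2)$. Take $r_n=5b_n+5v_n+s_n$ and apply Lemma 3. ∎

*Proof of Corollary 5.* Using $\min(a,b)\le\sqrt{ab}$, we have

$$\min(2,\Delta^2)\le\min(2,4D^2\epsilon'^2)+2D^2M^2\epsilon\le2\sqrt2\,D\epsilon'+2D^2M^2\epsilon.$$

Also $5v_n\le5D\epsilon'$ and $5+2\sqrt2<8$. Theorem 4, with $r_n$ as above, gives

$$\mathcal L_{sup}\le\hat{\mathcal L}_{unif}+8D\epsilon'+2D^2M^2\epsilon+(5b_n+s_n),$$

and $\mathbb E(5b_n+s_n)=O(n^{-1/4})$ for $\lambda=O(n^{-1/2})$. Finally, $0\le\lambda_{min}(K_n)\le K(\bar x_1,\bar x_1)$, so $\beta_n^{-1}=\sqrt n\lambda+o(1)$. This gives the last assertion. ∎

### A.5. Verification of the counterexamples

*Proof of Proposition 6.* Within a class, $\|z-z'\|^2\le4s^2=\epsilon$, so $D=1$. Split each expectation according to whether zero, one or two of the labels equal the tenth:

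$$e^{\mathcal L_{unif}}=0.81+0.18\,e^{-2}\cosh(2s)+0.005\,(1+e^{-4s^2}),$$

$$e^{\mathcal L_{sup}}=0.81+0.18\,e^{-2}e^{s^2}+0.01.$$

For $s\le1$, the power series give $\cosh(2s)\ge1+2s^2+\frac23s^4$ and $e^{s^2}\le1+s^2+(e-2)s^4$. Hence $\cosh(2s)-e^{s^2}\ge0.94s^2$. Using $e^{-2}>0.135$ and $1-e^{-4s^2}\le4s^2$, we get

$$e^{\mathcal L_{unif}}-e^{\mathcal L_{sup}}\ge(0.18\cdot0.135\cdot0.94-0.02)\,s^2\ge\frac{s^2}{400}.$$

Both exponentials are at most $1$, so the losses differ by at least as much. Moreover $\Delta^2\le2\epsilon=8s^2$. By (1), $\hat{\mathcal L}_{unif}-\mathcal L_{sup}$ converges in probability to a positive constant, which contradicts (L). ∎

*Proof of Proposition 7.* Distinct images are adjacent exactly when their points $z$ are equal or consecutive on the circle, so each class has diameter $D$. Both class means vanish, hence $\mathcal L_{sup}=0$. By the symmetry $z'\mapsto-z'$,

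$$e^{\mathcal L_{unif}}=e^{-2}\,\mathbb E\cosh(2\langle z,z'\rangle)\le\frac{1+e^{-4}}2<0.51<e^{-2/3}.$$

Also $D^2\epsilon\le\pi^2<10$ and $\Delta^2\le2D^2\epsilon$. This proves the displayed inequalities.

If $\lambda=cn^{-1/2}$ and $D\ge60/c$, then $\beta_n\le1/c\le D/60$. Since $\epsilon'=0$,

$$4D(2\epsilon'+\beta_n\epsilon)\le\frac{D^2\epsilon}{15}<\frac23.$$

By (1), $\mathcal L_{sup}-\hat{\mathcal L}_{unif}$ converges in probability to a constant larger than $2/3$, which contradicts (U). ∎
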